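# Sales Used as Demand in Inventory Control Systems: Exact Learning Rates of a Projection Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a discounted lost-sales inventory system with i.i.d. demand whose unknown density $\rho$ lies below a known bounded envelope $\bar\rho$. We ask what estimation and control by $L_1$-projection onto the envelope class does when it receives sales in place of demands, with no correction for stockouts. For the projection that carries excess mass to the right, applied to an estimate of bandwidth $O(t^{-1/2})$, the base-stock levels approach the optimal set almost surely. Suppose also that $\rho$ and $\bar\rho$ are Hölder at the optimal level $K^*$ and that $\lambda:=1-\rho(K^*)/\bar\rho(K^*)\in(0,1)$. If all sales are kept, the error is almost surely asymptotic to an explicit constant times $\sqrt{\log t}\,\exp(-\sqrt{2\log(1/\lambda)\log t})$. If the oldest fraction $\theta$ of the sales is discarded, the error has exact order $t^{-\log\lambda/\log\theta}$ for $0<\theta<\lambda^2$. For $\lambda^2<\theta<1$ it is $O(t^{-1/2})$ in root mean square, and the expected regret is at most logarithmic.

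**Keywords:** inventory systems, density estimation, censored demand, spiral-down effect, discounted optimality

**AMS 2010 subject classifications:** 90B05, 93E20, 62G07

## 1. Introduction

Let $I_t$, $q_t$ and $D_t$ be the inventory level, the order and the demand in period $t$. When unmet demand is lost,

$$I_{t+1}=(I_t+q_t-D_t)^+,\qquad t=0,1,\dots \tag{1}$$

Minjárez-Sosa [14] studies this system when the demand density $\rho$ is unknown but lies below a known function $\bar\rho$. In each period, a preliminary estimate is projected in $L_1$ onto a class of densities below $\bar\rho$, and one step of value iteration gives a base-stock level $K_t$. Related projection estimators appear in [7], and the iteration goes back to [6].

That procedure needs the demands. The records of system (1), however, show only the sales $S_t=\min\{I_t+q_t,D_t\}$. What happens if the inventory manager (IM) simply enters the sales as though they were demands?

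One expects failure. An IM who orders up to a quantile of past sales never stocks more than in the first period. Feedback of this kind is known in revenue management as the spiral-down effect [3], and Kumar and Mouchtaki [12] compute the worst-case regret of the sales-as-demand rule for stock levels fixed in advance. The usual remedies take the censoring into account, through gradient steps [11], the Kaplan–Meier estimator [10], or deliberately biased estimates [8]. For continuous demand with a density bounded below, the minimax regret of the repeated newsvendor is logarithmic, whether or not demand is censored [2].

We show that the projection is itself a remedy, provided it moves mass to the right. Suppose that the stock is held at $K^*-d$, just below the optimal level. Stockouts then create an atom of the sales distribution at $K^*-d$. The envelope forbids atoms, and spreading this one to the right at density $\bar\rho$ moves the relevant quantile to about $K^*-\lambda d$, where $\lambda=1-\rho(K^*)/\bar\rho(K^*)$. Thus the error contracts, although the rule sees only the pooled sales and has no exploration step.

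The contraction can be repeated only after the earlier stockouts have been diluted or forgotten. Under a local regularity condition (Assumption 5.3), we determine the resulting speed. With full memory, the error decays more slowly than every power of $t$, and its leading constant is not random (Theorem 5.4). Discarding old data restores a power rate, with a transition when the discarded fraction equals $\lambda^2$ (Theorem 5.5). Beyond that fraction, the regret has the logarithmic order known for methods that account for censoring. We know of no earlier consistency or rate result for an envelope projection driven by sales.

Section 2 presents the model, and Section 3 recalls its solution for a known density. Section 4 constructs the estimator. The main results are stated in Section 5 and proved in Section 6, and Section 7 contains some final comments.

## 2. The inventory model

In (1), $I_0\ge0$ is given, $q_t\ge0$, and the $D_t$ are i.i.d. with density $\rho$ on $[0,\infty)$ and distribution function $F$. Throughout, the IM knows a measurable function $\bar\rho$ such that

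$$\rho\le\bar\rho,\qquad \bar M:=\sup\bar\rho<\infty,\qquad \int_0^\infty s\bar\rho(s)\,ds<\infty. \tag{2}$$

Let $Y_t:=I_t+q_t$, so that $S_t=\min\{Y_t,D_t\}$. The unit costs of ordering, holding and shortage are $c>0$, $h>0$ and $b>c$. With $L(y):=hE(y-D_0)^++bE(D_0-y)^+$ and a discount factor $\alpha\in(0,1)$, the cost of a policy $\gamma$ from $I_0=I$ is

$$V(\gamma,I):=E\sum_{t\ge0}\alpha^t\big[cq_t+L(Y_t)\big].$$

## 3. The control problem under the true density

We recall the reduction of Veinott [16]. Put

$$A:=b+h-\alpha c,\qquad p:=\frac{b-c}{A}\in(0,1),\qquad J(y):=cy+L(y)-\alpha cE(y-D_0)^+ .$$

Then

$$J'(y)=A\,(F(y)-p). \tag{3}$$

Define the *regret* of period $t$ as $r_t:=J(Y_t)-\min J$. Substituting $q_t=Y_t-I_t$ gives, for every policy of finite cost,

$$V(\gamma,I)=-cI+\frac{\min J}{1-\alpha}+\sum_{t\ge0}\alpha^tEr_t. \tag{4}$$

Ordering up to any level $K^*$ with $F(K^*)=p$ is optimal. By (4), the expected cost-to-go of a policy from period $t$ exceeds the optimal one by at most $\sum_{s\ge t}\alpha^{s-t}Er_s$. We therefore measure performance by $r_t$.

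## 4. Density estimation from sales

Let $\mathcal D$ be the set of densities on $[0,\infty)$ that are at most $\bar\rho$ a.e. The class in [14] also bounds the mean by the true mean demand. Our IM does not know that number, so we omit this constraint. Set

$$R(x):=\int_0^x\bar\rho,\qquad \underline R(x):=1-\int_x^\infty\bar\rho\qquad(x\ge0).$$

We extend $R$ and all distribution functions by $0$ to $(-\infty,0)$. The distribution function of any member of $\mathcal D$ is at least $\underline R$.

An $L_1$-projection onto $\mathcal D$ is not unique in general, and we fix one. For a distribution function $G$ on $[0,\infty)$ and $x\ge0$, define

$$\Pi_0G(x):=\inf_{-\infty<y\le x}\{G(y)+R(x)-R(y)\},\qquad \Pi G:=\max\{\Pi_0G,\underline R\}. \tag{5}$$

The map $\Pi_0$ is a form of Skorokhod's reflection [15]: mass above the envelope is carried to the right until there is room for it. It resembles Efron's redistribution to the right [5], but it does not know which observations are censored.

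**Lemma 4.1** *(a) $\Pi G$ has a density $\pi\in\mathcal D$.*

*(b) If $G$ has a density $g$, then $\pi$ minimizes $\|\sigma-g\|_{L_1}$ over $\sigma\in\mathcal D$.*

**Proof.** Let $g$ be the density of the absolutely continuous part of $G$, and let $0\le x<x'$. For $x<y\le x'$,

$$G(y)+R(x')-R(y)\ge\Pi_0G(x)+\int_x^{x'}\min\{g,\bar\rho\}.$$

The terms of (5) with $y\le x$ increase by exactly $R(x')-R(x)$ when $x$ is replaced by $x'$. Hence the increment of $\Pi_0G$ over $[x,x']$ lies between $\int_x^{x'}\min\{g,\bar\rho\}$ and $\int_x^{x'}\bar\rho$. The same holds for $\underline R$, and so for $\Pi G$. Since $\Pi G(0)=0$ and $\Pi G(\infty)=1$, we obtain (a), with $\min\{g,\bar\rho\}\le\pi\le\bar\rho$.

If $g$ is a density and $\sigma\in\mathcal D$, then $\|\sigma-g\|_{L_1}=2\int(g-\sigma)^+\ge2\int(g-\bar\rho)^+$. Equality holds for $\sigma=\pi$. ∎

Fix $\theta\in[0,1)$. At time $t\ge1$ the IM uses the sales of the periods in

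$$\mathcal W_t:=\{\lfloor\theta t\rfloor,\dots,t-1\}.$$

Thus $\theta=0$ means full memory. Let $G_t$ be the empirical distribution function of these sales. The preliminary estimator $\hat G_t$ is any distribution function on $[0,\infty)$, computed measurably from them, such that

$$G_t(x-a_t)\le\hat G_t(x)\le G_t(x+a_t)\quad(x\in\mathbb R),\qquad a_t=O(t^{-1/2}), \tag{6}$$

with $a_t\ge0$ deterministic. Examples are $G_t$ itself, a histogram of bin width $t^{-1/2}$, and a compactly supported kernel estimator of that bandwidth reflected at $0$. The last two are $L_1$-consistent on i.i.d. data [4], as [14] requires.

Our estimator is $F_t:=\Pi\hat G_t$, with density $\rho_t\in\mathcal D$.

## 5. Estimation and control

Let $L_t$ be the function $L$ computed with $\rho_t$. As in [14], but without a cap on orders, let $V_0\equiv0$ and, for $t\ge1$,

$$H_t(y):=cy+L_t(y)+\alpha\int_0^\infty V_{t-1}\big((y-s)^+\big)\rho_t(s)\,ds,\qquad V_t(I):=\min_{y\ge I}H_t(y)-cI .$$

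Let $K_t$ be the smallest minimizer of $H_t$ on $[0,\infty)$, and fix any $K_0\ge0$. In period $t$ the IM orders up to $K_t$, so that

$$Y_t=\max\{I_t,K_t\}.$$

Put $j_t:=\lceil\log t/\log(1/\alpha)\rceil$ and $u_0:=\big(c+h/(1-\alpha)\big)/A$.

**Lemma 5.1** *Each $H_t$ is convex and attains its minimum. For $x\ge0$:*

*(a) if $F_t(x)\ge p$, then $K_t\le x$;*

*(b) if $t>j_t$ and $F_s(x)<p-u_0/t$ for all $s\in[t-j_t,t]$, then $K_t>x$.*

Our first theorem needs no regularity beyond (2).

**Theorem 5.2** *Assume (2) and (6). For every $\theta\in[0,1)$, almost surely $F(K_t)\to p$ and $r_t\to0$. Also $Er_t\to0$.*

For rates we add a local condition.

**Assumption 5.3** *There is a level $K^*$ with $F(K^*)=p$ at which $0<\rho(K^*)<\bar\rho(K^*)$, and for some $\kappa>0$,*

$$|\rho(x)-\rho(K^*)|+|\bar\rho(x)-\bar\rho(K^*)|=O(|x-K^*|^\kappa)\quad\text{as }x\to K^*.$$

Such a level is unique and positive. We write

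$$M:=\bar\rho(K^*),\qquad\lambda:=1-\rho(K^*)/M\in(0,1),\qquad\ell:=\log(1/\lambda).$$

**Theorem 5.4 (Full memory)** *Assume (2), (6) and Assumption 5.3, and let $\theta=0$. Then, almost surely,*

$$K^*-K_t\;\sim\;\frac{1-p}{M}\sqrt{\frac{2\log t}{\lambda\ell}}\;\exp\big(-\sqrt{2\ell\log t}\,\big), \tag{7}$$

*and the same holds for $K^*-Y_t$.*

**Theorem 5.5 (Forgetting)** *Assume (2), (6) and Assumption 5.3.*

*(a) If $\lambda^2<\theta<1$, then $E(Y_t-K^*)^2=O(1/t)$.*

*(b) If $0<\theta<\lambda^2$, put $\nu:=\log\lambda/\log\theta\in(0,1/2)$. Then, almost surely,*

$$0<\liminf_{t\to\infty}t^\nu(K^*-Y_t)\le\limsup_{t\to\infty}t^\nu(K^*-K_t)<\infty .$$

**Corollary 5.6** *Under the same assumptions, the total regret $\mathcal R_T:=\sum_{t<T}r_t$ behaves as follows.*

| Discarded fraction | Total regret |
|---|---|
| $\theta=0$ | $\mathcal R_T\sim\dfrac{A(1-\lambda)(1-p)^2}{M\lambda\ell}\,T\log T\;e^{-\sqrt{8\ell\log T}}$ a.s. |
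| $0<\theta<\lambda^2$ | $\mathcal R_T\asymp T^{1-2\nu}$ a.s., with random constants |
| $\lambda^2<\theta<1$ | $E\mathcal R_T=O(\log T)$ |

**Remark 5.7** Take $\rho(s)=e^{-s}$ and $\bar\rho(s)=2e^{-s}$, so that $\lambda=1/2$. With full memory, whatever the costs,

$$K^*-K_t\sim\sqrt{\log_2t}\;2^{-\sqrt{2\log_2t}},$$

and the regret is $T^{1-o(1)}$. Discarding the oldest third of the sales reduces the expected regret to $O(\log T)$.

## 6. Proofs

Intervals of times consist of integers. In almost sure statements, the meaning of "large" may depend on the sample path. We write $\|\cdot\|_q$ for the $L_q$-norm of a random variable.

### 6.1 Proof of Lemma 5.1

Let $U_t:=V_t'+c$, so that $U_0\equiv c$. Suppose that $U_{t-1}$ is continuous and nondecreasing, with values in $[0,Au_0]$. Differentiation gives

$$H_t'(y)=A\,(F_t(y)-p)+\alpha\int_0^yU_{t-1}(y-s)\rho_t(s)\,ds. \tag{8}$$

This function is continuous and nondecreasing. It is negative at $0$ and positive for large $y$. Hence $K_t$ is its first zero, $V_t(I)=H_t(\max\{I,K_t\})-cI$, and $U_t=(H_t')^+$. Since $A(1-p)+\alpha Au_0=Au_0$, the induction continues.

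Part (a) follows from (8). For (b), if $F_s(x)\le p$, then (8) gives $U_s(x)\le\alpha U_{s-1}(x)$. Therefore $U_{t-1}(x)\le\alpha^{j_t}Au_0\le Au_0/t$, and so $H_t'(x)<0$. ∎

### 6.2 Basic estimates and proof of Theorem 5.2

*Carried-over stock.* Since $F_t\ge\underline R$, Lemma 5.1(a) gives a deterministic $B$ with $Y_t\le B$ for all $t$. By induction on $t\ge n$,

$$K_t\le Y_t\le\max\Big\{\max_{n\le s\le t}K_s,\;B-D_n-\dots-D_{t-1}\Big\}. \tag{9}$$

By the strong law of large numbers, almost surely for all large $n$,

$$K_t\le Y_t\le\max_{n\le s\le t}K_s\qquad\text{for all }t\ge3n/2. \tag{10}$$

*Censoring bias.* Let $\hat F_t$ be the empirical distribution function of the unobserved demands $D_s$, $s\in\mathcal W_t$. Then $G_t=\hat F_t+N_t$, where

$$N_t(y):=\frac{\#\{s\in\mathcal W_t:\,Y_s\le y<D_s\}}{|\mathcal W_t|}.$$

The function $\Delta:=R-F$ is continuous and nondecreasing. Define

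$$\Gamma_t(x):=\inf_{y\le x}\{N_t(y)+\Delta(x)-\Delta(y)\}\ge0,$$

$$\varepsilon_t^\pm:=\sup_x\big(\pm(\hat F_t-F)(x)\big)+\bar Ma_t,\qquad\varepsilon_t:=\max\{\varepsilon_t^+,\varepsilon_t^-\}.$$

Since $R$ is $\bar M$-Lipschitz, (6) implies $|\Pi_0\hat G_t-\Pi_0G_t|\le\bar Ma_t$. Moreover $\Pi_0(F+N_t)=F+\Gamma_t\ge F\ge\underline R$. Consequently,

$$F+\Gamma_t-\varepsilon_t^-\le F_t\le F+\Gamma_t+\varepsilon_t^+. \tag{11}$$

*Sampling noise.* The sequence $\sup_x|\sum_{i<n}(1\{D_i\le x\}-F(x))|$ is a submartingale. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], its $L_q$-norm is $O(\sqrt n)$ for each $q$. Apply Doob's inequality on dyadic blocks, using $|\mathcal W_t|\ge(1-\theta)t$, and then the Borel–Cantelli lemma. This gives

$$\Big\|\sup_{t\ge n}\varepsilon_t\Big\|_q\le C_qn^{-1/2}\quad(1\le q<\infty),\qquad\varepsilon_t\le t^{-0.49}\ \text{ a.s. for large }t. \tag{12}$$

**Proof of Theorem 5.2.** If $F(x)>p$, then (11), (12) and Lemma 5.1(a) give $K_t\le x$ for large $t$.

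Next let $x_0:=\liminf K_t$, and suppose that $F(x_0)<p$. Choose $y<x_0<x$, with $y$ possibly negative, such that $F(x)+\Delta(x)-\Delta(y)<p$. Since $Y_s>y$ for large $s$, we have $N_t(y)\to0$. Then $\limsup F_t(x)<p$ by (11). Lemma 5.1(b) now gives $K_t>x$ for large $t$, contradicting the definition of $x_0$.

Thus $F(K_t)\to p$. By (10), $F(Y_t)\to p$, so $r_t\to0$. Bounded convergence gives $Er_t\to0$. ∎

### 6.3 Two lemmas on understocking

From now on Assumption 5.3 holds, and we take $\kappa\le1/5$ without loss of generality. There is a constant $C_0$ such that, for $0\le d\le d'\le K^*$, $x=K^*-d$ and $y=K^*-d'$,

$$\big|F(x)+\Delta(x)-\Delta(y)-p-M(\lambda d'-d)\big|\le C_0M\,d'^{\,1+\kappa}. \tag{13}$$

There is also $\mu\in(0,\rho(K^*)]$ such that

$$\mu|x-K^*|\le|F(x)-p|\le\bar M|x-K^*|\qquad(0\le x\le K^*+B). \tag{14}$$

Hoeffding's inequality and the Borel–Cantelli lemma give the following property.

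**(P)** Almost surely, for large $n$, in every interval of at least $\sqrt n$ times in $[0,n]$, a fraction at least $(1-p)/2$ of the demands exceed $K^*$.

The first lemma shows that sampling noise causes long spells of understocking. Its oscillation estimate follows Bahadur [1].

**Lemma 6.1** *For $\Lambda>0$, let $E_n$ be the event that*

$$\hat F_s(K^*)\ge p+(\bar M\Lambda+1)n^{-1/2}+\bar Ma_s\quad\text{for all }s\in[n,2n].$$

*Then $\liminf P(E_n)>0$. Almost surely, for large $n$, the event $E_n$ implies $K_s\le K^*-\Lambda n^{-1/2}$ for all $s\in[n,2n]$.*

**Proof.** By Donsker's theorem, the process $\sqrt n(\hat F_{\lfloor nv\rfloor}(K^*)-p)$, $v\in[1,2]$, converges in law to

$$\sqrt{p(1-p)}\;\frac{W(v)-W(\theta v)}{(1-\theta)v},$$

where $W$ is a Brownian motion. With positive probability this limit stays above any given constant. Since $a_s=O(n^{-1/2})$, the first claim follows.

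Let $Z_s:=\hat F_s-F$ and $y_n:=K^*-n^{-1/3}$. For $s\in[n,2n]$ and $y\in[y_n,K^*]$, Bernstein's inequality gives

$$P\big(|Z_s(y)-Z_s(K^*)|>n^{-3/5}\big)\le2\exp(-n^{2/15}/C).$$

Take a union bound over $s$ and over a grid of mesh at most $1/n$, and use the monotonicity of $\hat F_s$. Almost surely, $Z_s(y)-Z_s(K^*)=o(n^{-1/2})$, uniformly in these $s$ and $y$.

Now let $n$ be large, suppose that $E_n$ occurs, and put $x:=K^*-\Lambda n^{-1/2}$. For $y\le x$ consider

$$\hat F_s(y)+R(x)-R(y)=Z_s(y)+F(x)+\Delta(x)-\Delta(y).$$

If $y\ge y_n$, this is at least $Z_s(K^*)-o(n^{-1/2})+p-\bar M\Lambda n^{-1/2}\ge p+\bar Ma_s$. If $y<y_n$, replace $\Delta(y)$ by $\Delta(y_n)$. By (12) and (13), the expression is then at least $p+M\lambda n^{-1/3}/2\ge p+\bar Ma_s$.

Hence $F_s(x)\ge\Pi_0\hat F_s(x)-\bar Ma_s\ge p$, and Lemma 5.1(a) applies. ∎

The event that infinitely many $E_n$ occur has positive probability and is invariant under finite permutations of the demands. By the Hewitt–Savage zero–one law, it has probability one.

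The second lemma shows that stockouts remaining in the sample limit the contraction to about the factor $\lambda$.

**Lemma 6.2** *Let $0<d\le K^*$, and suppose that $N_t(y)\ge\bar Md+\varepsilon_t^-$ for all $y\in[K^*-d,K^*]$. If*

$$0\le d_+\le\lambda d-C_0d^{1+\kappa}-\varepsilon_t^-/M,$$

*then $K_t\le K^*-d_+$.*

**Proof.** Put $x:=K^*-d_+$. For $y\in[K^*-d,x]$, (14) gives $F(x)+N_t(y)\ge p+\varepsilon_t^-$. For $y<K^*-d$, (13) gives

$$F(x)+\Delta(x)-\Delta(y)\ge F(x)+\Delta(x)-\Delta(K^*-d)\ge p+\varepsilon_t^-.$$

So $F_t(x)\ge p$ by (11), and Lemma 5.1(a) applies. ∎

### 6.4 Proof of Theorem 5.4

Fix a sample path on which the preceding almost sure statements hold.

**Step 1: the error eventually dominates the noise.** We claim that for some $t_1$,

$$K^*-K_t\ge t^{-2/5}\qquad(t\ge t_1). \tag{15}$$

Call $n$ *low* if $K_s\le K^*-n^{-1/2}$ for all $s\in[n,2n]$. By Lemma 6.1 there are arbitrarily large low integers. Let $n$ be one of them.

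By (10) and (P), there is a constant $\mu_1>0$ such that $N_t(y)\ge\mu_1n/t$ for $t>2n$ and $y\in[K^*-n^{-1/2},K^*]$. For $t\in[n^{1.05},n^{1.49}]$ this bound is at least $\mu_1n^{-0.49}$, while $\varepsilon_t=o(n^{-1/2})$ by (12). Lemma 6.2 gives

$$K^*-K_t\ge\tfrac12\lambda n^{-1/2}\qquad(n^{1.05}\le t\le n^{1.49}).$$

Therefore $\lceil n^{1.1}\rceil$ is low, and the inequality in (15) holds on $[n^{1.3},n^{1.49}]$. On iterating $n\mapsto\lceil n^{1.1}\rceil$, these intervals overlap and cover a half-line. This proves (15).

Enlarge $t_1$ so that (10) holds with $n=t_1$. For $u\ge1$ define

$$\sigma(u):=\min\{t\ge t_1:K_t>K^*-e^{-u}\},$$

$$\tau(u):=\min\{n\ge t_1:K_t>K^*-e^{-u}\text{ for all }t\ge n\}.$$

Both functions are nondecreasing, and they are finite by Theorem 5.2. By (15), $\tau(u)\ge\sigma(u)>e^{5u/2}$. Write $d:=e^{-u}$ and $x:=K^*-d$. By (12), for large $u$,

$$\varepsilon_t+u_0/t\le d^{1+\kappa}=o(d/u^2)\qquad\text{for all }t\ge e^{5u/2}. \tag{16}$$

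In Steps 2 and 3, $o(1)$ refers to $u\to\infty$. We compare $\log\sigma$ and $\log\tau$ with the convex functions

$$\varphi_\beta(u):=\frac{u^2/2+u\log u+\beta u}{\ell},\qquad\text{with critical value}\quad\beta^*:=\frac\ell2+\log\frac{1-p}{M\ell}.$$

They satisfy

$$\varphi_\beta'(u)\sim u/\ell,\qquad\varphi_\beta(u)-\varphi_\beta(u-\ell)=u+\log u+1+\beta-\ell/2+o(1). \tag{17}$$

**Step 2: if $\beta>\beta^*$, then $\log\tau-\varphi_\beta$ is bounded above.** Put

$$u':=u-\ell+\ell/u,\qquad d':=e^{-u'},\qquad y:=K^*-d',\qquad n:=\tau(u').$$

For $s\ge n$ we have $Y_s>y$. By the Glivenko–Cantelli theorem, uniformly in $s$,

$$N_s(y)\le\frac{\#\{i<n:D_i>y\}}{s}=(1-p+o(1))\frac ns.$$

Also $\lambda d'-d=-(1+o(1))\ell d/u$. Fix $\eta>0$ and let

$$s_0:=(1+\eta)\frac{(1-p)\,u\,n}{M\ell d},$$

which exceeds $e^{5u/2}$ for large $u$. By (11), (13) and (16), for all $s\ge s_0$,

$$F_s(x)-p\le\frac{M\ell d}{u}\Big(-1+\frac1{1+\eta}+o(1)\Big).$$

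If $u$ is large and $t\ge(1+\eta)s_0$, then $t-j_t\ge s_0$. Lemma 5.1(b) and (16) then give $K_t>x$. Thus $\tau(u)\le(1+\eta)s_0+1$. Since $\eta$ is arbitrary,

$$\log\tau(u)-\log\tau(u')\le u+\log u+\beta^*-\ell/2+o(1).$$

By (17), $\varphi_\beta(u')-\varphi_\beta(u-\ell)=1+o(1)$, and so

$$\varphi_\beta(u)-\varphi_\beta(u')=u+\log u+\beta-\ell/2+o(1).$$

Hence $\psi:=\log\tau-\varphi_\beta$ satisfies $\psi(u)\le\psi(u')$ for large $u$. Since $u-\ell\le u'\le u-\ell/2$ and $\psi$ is locally bounded, the claim follows by iteration.

**Step 3: if $\beta<\beta^*$, then $\log\sigma-\varphi_\beta$ is bounded below.** Let $t:=\sigma(u)$. Since $K_t>x$, Lemma 5.1(a) gives $F_t(x)<p$. By (11), there is $y=K^*-d'$ with $d'\ge d$ such that

$$N_t(y)+F(x)+\Delta(x)-\Delta(y)<p+\varepsilon_t. \tag{18}$$

At $d'=2d/\lambda$, (13) shows that $F(x)+\Delta(x)-\Delta(y)=p+Md+O(d^{1+\kappa})$, which exceeds $p+\varepsilon_t$ for large $u$. As $\Delta$ is monotone, (18) forces $d'<2d/\lambda$. Write

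$$d'=e^{-u'},\qquad u'=u-\ell+v,\qquad v\in(-\log2,\ell].$$

By (10), $Y_s\le y$ for $3t_1/2\le s<\sigma(u')$, and $\sigma(u')\le t$. Counting the demands above $K^*$ in this range gives

$$N_t(y)\ge(1-p+o(1))\,\frac{\sigma(u')}{\sigma(u)}.$$

Moreover $d-\lambda d'=d(1-e^{-v})\le dv$. Thus (13), (16) and (18) yield

$$(1-p+o(1))\frac{\sigma(u')}{\sigma(u)}\le Mdz,\qquad z:=v+u^{-2}.$$

In particular $z>0$, and

$$\log\sigma(u)\ge\log\sigma(u')+u+\log\frac{1-p}{M}-\log z+o(1). \tag{19}$$

Let $P:=\varphi_\beta'(u-\ell)\sim u/\ell$. By convexity, $\varphi_\beta(u')\ge\varphi_\beta(u-\ell)+zP-o(1)$. Also $zP-\log z\ge1+\log P$ for every $z>0$. With (17), this gives

$$\varphi_\beta(u')-\log z\ge\varphi_\beta(u)-u+\ell/2-\beta-\log\ell+o(1). \tag{20}$$

Put $\psi:=\log\sigma-\varphi_\beta$. By (19) and (20), there is $u_1$ such that every $u\ge u_1$ has some $u'\in[u-\ell-1,u]$ with

$$\psi(u)\ge\psi(u')+(\beta^*-\beta)/2.$$

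For any $u_2>u_1$, the infimum of $\psi$ over $[u_1-\ell-1,u_2]$ is finite. By the last inequality, it equals the infimum over $[u_1-\ell-1,u_1]$. This proves the claim.

**Step 4: inversion.** Now let $u:=-\log(K^*-K_t)$. By (15) and Theorem 5.2, $u$ is well defined for large $t$ and tends to infinity. We have $\sigma(u-1/u)\le t<\tau(u)$. Steps 2 and 3 therefore give $\log t=\varphi_{\beta^*}(u)+o(u)$, that is,

$$\sqrt{2\ell\log t}=u+\log u+\beta^*+o(1).$$

Hence

$$e^{-u}\sim e^{\beta^*}\sqrt{2\ell\log t}\;e^{-\sqrt{2\ell\log t}},\qquad e^{\beta^*}=\frac{1-p}{M\ell\sqrt\lambda}.$$

This is (7). Its right-hand side is slowly varying in $t$, so (10) with $n=\lfloor t/2\rfloor$ transfers it to $Y_t$. ∎

### 6.5 Proof of Theorem 5.5

**Step 1: a contraction inequality.** Let $\lambda_0:=1-\mu/\bar M\in(0,1)$ and

$$\omega(d):=\min\{\lambda_0d,\ \lambda d+C_0d^{1+\kappa}\}.$$

For $d,d'\in[0,K^*]$ with $d\ge\omega(d')$, and $x=K^*-d$, $y=K^*-d'$, we have

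$$F(x)+(\Delta(x)-\Delta(y))^+\le p-\mu\,(d-\omega(d')). \tag{21}$$

If $d\ge d'$, this follows from (14). If $d<d'$, the left side equals $F(y)+R(x)-R(y)$. This is at most $p-\bar M(d-\lambda_0d')$ by (14), and at most $p-M(d-\lambda d'-C_0d'^{\,1+\kappa})$ by (13). Since $\mu\le M\le\bar M$, (21) follows.

Let $n_0:=1$, and let $n_{k+1}$ be the least integer such that $\lfloor\theta(t-j_t)\rfloor\ge n_k$ for all $t\ge n_{k+1}$. Then

$$n_k/\theta\le n_{k+1}\le n_k/\theta+O(1+\log n_k),$$

so $n_k\asymp\theta^{-k}$. Define

$$g_k:=\sup_{t\ge n_k}(K^*-K_t)^+,\qquad\xi_k:=\sup_{t\ge n_k}\varepsilon_t+u_0/n_k .$$

By (12), $\|\xi_k\|_q=O(\theta^{k/2})$ for every $q$.

Let $t\ge n_{k+1}$ and $s\in[t-j_t,t]$. Every period in $\mathcal W_s$ has stock at least $y:=K^*-g_k$, so $N_s$ vanishes on $(-\infty,y)$. Hence $\Gamma_s(x)\le(\Delta(x)-\Delta(y))^+$ for all $x\ge0$.

Take $d:=\omega(g_k)+2\xi_k/\mu$. If $d\le K^*$, then (11) and (21) give $F_s(K^*-d)<p-u_0/t$, so $K_t>K^*-d$ by Lemma 5.1(b). If $d>K^*$, this conclusion is trivial. Therefore

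$$g_{k+1}\le\omega(g_k)+2\xi_k/\mu. \tag{22}$$

Fix $\lambda_1\in(\max\{\lambda_0,\sqrt\theta\},1)$. Since $\omega(d)\le\lambda_0d$, (22) implies

$$\|g_k\|_q=O(\lambda_1^k)\qquad\text{for every }q<\infty. \tag{23}$$

**Step 2: proof of (a).** Choose $\lambda'\in(\lambda,\sqrt\theta)$ and $r\ge1$ with $\lambda_1^r\le\sqrt\theta$. For some $C$, we have $\omega(d)\le\lambda'd+Cd^r$ on $[0,K^*]$. By (22) and (23),

$$\|g_{k+1}\|_2\le\lambda'\|g_k\|_2+O(\theta^{k/2}).$$

So $\|g_k\|_2=O(\theta^{k/2})$, and $\|(K^*-Y_t)^+\|_2=O(t^{-1/2})$.

In the other direction, (11), (14) and Lemma 5.1(a) give $K_s\le K^*+\varepsilon_s/\mu$. Use (9) with $n=\lceil t/2\rceil$. The event $D_n+\dots+D_{t-1}<B$ has exponentially small probability, and $Y_t\le B$. Then (12) gives $\|(Y_t-K^*)^+\|_2=O(t^{-1/2})$.

**Step 3: the upper bound in (b).** Here $\sqrt\theta<\lambda$. The series $\sum\lambda^{-k}\xi_k$ and $\sum g_k^\kappa$ have finite expectations, so they converge almost surely. By (22),

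$$\lambda^{-k-1}g_{k+1}\le\Big(1+\frac{C_0g_k^\kappa}{\lambda}\Big)\lambda^{-k}g_k+\frac{2\lambda^{-k-1}\xi_k}{\mu}.$$

Hence $g_k=O(\lambda^k)$ almost surely. Since $\lambda^k=\theta^{k\nu}\asymp n_k^{-\nu}$, the upper bound follows.

**Step 4: the lower bound in (b).** For large $n$ define

$$m_0:=2n,\qquad m_{k+1}:=\big\lfloor(m_k-m_k^{1-\nu/2})/\theta\big\rfloor .$$

This sequence grows geometrically and $\theta m_{k+1}/m_k=1-O(m_k^{-\nu/2})$. Therefore $n\theta^{-k}\le m_k\le2n\theta^{-k}$. Let

$$\zeta_k:=\sup_{t\ge m_k}\varepsilon_t^-,\qquad X_n:=\sum_{k\ge0}\lambda^{-k}\zeta_k .$$

By (12), $EX_n\le C_1n^{-1/2}$ for a constant $C_1$. So the event $E_n':=\{X_n\le2C_1n^{-1/2}\}$ has probability at least $1/2$.

Take $\Lambda:=8C_1/(\lambda M)$ in Lemma 6.1. Both $E_n$ and $E_n'$ are decreasing in each demand. Decreasing events of independent variables are positively correlated (Harris's inequality [9]), so

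$$P(E_n\cap E_n')\ge P(E_n)/2.$$

By the zero–one law as before, almost surely $E_n\cap E_n'$ occurs for infinitely many $n$. Fix a large such $n$, and define

$$d_0:=\Lambda n^{-1/2},\qquad d_{k+1}:=\lambda d_k-C_0d_k^{1+\kappa}-\zeta_k/M .$$

Induction on $k$ gives

$$d_0\ge\lambda^{-k}d_k\ge d_0-\frac{C_0d_0^{1+\kappa}}{\lambda(1-\lambda^\kappa)}-\frac{X_n}{\lambda M}\ge\frac{d_0}2. \tag{24}$$

As $\nu<1/2$, it follows that $d_k\le2\Lambda m_k^{-\nu}$.

We claim that $Y_s\le K^*-d_k$ for all $s\in[3n/2,m_k]$. For $k=0$, this follows from Lemma 6.1 and (10). Assume it for $k$, and let $m_k<t\le m_{k+1}$. The window $\mathcal W_t$ contains $[m_k-m_k^{1-\nu/2},m_k]$ and has at most $m_k/\theta$ elements. By (P), for a constant $\mu_2>0$,

$$N_t(y)\ge\mu_2m_k^{-\nu/2}\qquad(K^*-d_k\le y\le K^*).$$

By (12), this exceeds $\bar Md_k+\varepsilon_t^-$ when $n$ is large. Lemma 6.2 gives $K_t\le K^*-d_{k+1}$. Since $Y_t\le\max\{Y_{t-1},K_t\}$, the claim holds for $k+1$.

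By (24), $K^*-Y_t\ge\lambda^{k+1}d_0/2$ on $(m_k,m_{k+1}]$. Hence $\liminf t^\nu(K^*-Y_t)>0$. ∎

### 6.6 Proof of Corollary 5.6

By (3), $r_t\le\frac12A\bar M(Y_t-K^*)^2$, and $r_t\sim\frac12AM(1-\lambda)(Y_t-K^*)^2$ as $Y_t\to K^*$. Insert Theorems 5.4 and 5.5, recalling that $K_t\le Y_t$, and sum over $t$. For $\theta=0$, use that $\sum_{t<T}f(t)\sim Tf(T)$ for a slowly varying function $f$. ∎

## 7. Concluding remarks

In [14] the envelope serves to control unbounded costs. With sales data it has a second effect: through the projection (5), it removes the spiral-down effect. In this sense the choice among $L_1$-minimizers, which [14] does not need to make, becomes part of the ordering policy. Our results concern this particular minimizer.

The threshold $\lambda^2$ depends on the unknown density, but a known lower bound on $\rho/\bar\rho$ at the optimal level is enough to choose $\theta>\lambda^2$. We have not treated the critical window $\theta=\lambda^2$, the rates when $\rho(K^*)$ equals $0$ or $\bar\rho(K^*)$, or bandwidths of larger order than $t^{-1/2}$.
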